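# Linear recursive memories for structured data – the exact order of their capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor products, holographic reduced representations, and linear recursive autoassociative memories encode a tree by one linear map per child. They decode it by further linear maps and a clean-up of the labels. We determine the dimension which this principle requires. Recalling each binary tree with at most $n$ nodes with failure probability at most $\delta\le 1/n$ takes dimension $\Theta(n\min\{\log(1/\delta),n\})$. In particular, recalling all such trees without error takes dimension $\Theta(n^2)$. No bound on the height is assumed. The optimum is attained by holographic reduced representations combined with a cyclic shift. The lower bound holds for arbitrary weights, unlimited precision, and every clean-up built from a bounded number of threshold tests. The quadratic cost is due to the simple read-out: the same holographic code already separates all trees, at logarithmic precision, in dimension $O(n)$.

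**Keywords:** Holographic reduced representation, recursive autoassociative memory, vector symbolic architectures, tree-structured data, capacity, clean-up

## 1 Introduction

Sentences, formulas, and plans consist of parts which have parts themselves, and this nesting can go on to any depth. A layer of neurons has a fixed width. A connectionist account of symbol processing must therefore explain how nested objects are placed in a vector and how they are taken out again.

The classical proposals are the tensor construction [17], the recursive autoassociative memory [15], and holographic reduced representations, or HRR [13]. Hammer [9] describes them by common dynamics, in which one function is applied from the leaves upwards and another one from the root downwards. She proves that, with the usual activation functions, decoding all trees of height $T$ requires $2^{\Omega(T)}$ neurons. She offers this as a motivation for the growing dimension of tensor codes and for the clean-up mechanism in HRR.

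However, a tree of height $T$ may have about $2^T$ nodes. Hence this bound does not tell whether depth is expensive or only size. Nor does it tell how much a clean-up can achieve. The question behind reduced representations remains: how many dimensions does a structure with $n$ constituents need if its shape is arbitrary? The tensor construction is exact but exponential in the height, whereas compressed codes suffer from crosstalk. New architectures are still designed around this conflict [12].

The available theory mostly concerns flat data. Gaussian approximations of the crosstalk predict that $n$ superposed items can be recalled in dimension about $n\log(1/\delta)$ [5,14]. For sets and records there are rigorous upper bounds, roughly linear in $n$ for a single input and quadratic for all inputs at once [18]. The bounds in [2] include bindings, but they grow with the number of vectors bound together, which in a tree is the depth. The finite-dimensional analysis of complete trees in [11] uses freshly drawn roles.

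The closest lower bound known to us is due to Garg, Kleinberg, and Peng [8]. They show that a linear read-out of all $k$-sparse combinations of $m$ features requires a dimension between $\Omega(k^2\log(m/k)/\log k)$ and $O(k^2\log m)$. These bounds do not settle the case of trees. A tree with $n$ nodes can occupy any of about $2^n$ positions, so the upper bound becomes cubic, and its code is not recursive. The lower bound loses logarithmic factors, because a node can be present only together with its ancestors.

In this article we determine the order of the required dimension for all memories with linear recursive dynamics, both for polynomially small failure probabilities and down to failure probability zero. The upper bound has to cope with the reuse of the same two role vectors on all levels, which makes the crosstalk terms strongly dependent. The lower bound has to hold for every choice of weights, whether designed or trained.

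Section 2 fixes the dynamics and Section 3 states the main result. Section 4 shows that a standard variant of HRR decodes trees of any depth. Section 5 shows that it is optimal and locates the source of the quadratic cost. The longer proofs are given in the appendix. Logarithms are to base 2 unless written $\ln$.

## 2 Network dynamics

Let $\Sigma$ be an alphabet of $s\ge1$ labels, disjoint from $\{0,1\}$.

**Definition 1** *A tree is either the empty tree $\perp$ or an expression $\sigma(t_0,t_1)$ with $\sigma\in\Sigma$ and trees $t_0,t_1$. We identify a node with the word in $\{0,1\}^*$ which describes the path to it from the root. We write $v\in t$ if $v$ is a node and $|t|$ for the number of nodes. The value $t(w)$ is the label at $w$ if $w\in t$, and $\perp$ otherwise. The visited positions of $t$ are the empty word and the words $v0,v1$ with $v\in t$.*

There are $2|t|+1$ visited positions. They are the positions which a correct top-down decoder inspects.

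**Definition 2** *A linear memory of dimension $d$ consists of vectors $y$ and $e_\sigma$, $\sigma\in\Sigma$, in $\mathbb R^d$, linear maps $A_0,A_1$, affine maps $B_0,B_1$, and a clean-up $\kappa:\mathbb R^d\to\Sigma\cup\{\perp\}$. It encodes by*

$$\mathrm{enc}(\perp)=y,\qquad \mathrm{enc}(\sigma(t_0,t_1))=e_\sigma+A_0\,\mathrm{enc}(t_0)+A_1\,\mathrm{enc}(t_1),$$

*and it decodes by*

$$\mathrm{dec}(x)=\begin{cases}\perp&\text{if }\kappa(x)=\perp,\\ \kappa(x)\big(\mathrm{dec}(B_0x),\mathrm{dec}(B_1x)\big)&\text{otherwise.}\end{cases}$$

*The memory recalls $t$ if $\mathrm{dec}(\mathrm{enc}(t))=t$. The clean-up has order $r$ if $\kappa(x)$ is determined by the truth values of $r$ fixed affine inequalities in $x$.*

This is the linear case of the dynamics in [9]. It contains the tensor construction up to a given height, HRR, matrix binding [7], and the linear recursive autoassociative memory [19].

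The usual clean-up selects the nearest of $s+1$ prototypes and has order at most $s(s+1)/2$. A layered network with $r$ Heaviside neurons in its first hidden layer has order $r$, whatever the later layers compute. A fixed piecewise linear network with thresholded outputs has bounded order, too.

Plain HRR binds by circular convolution, so $A_0$ and $A_1$ commute. As is well known, the positions $01$ and $10$ then receive the same code in every dimension. The customary remedy is to combine binding with a permutation [4,14]. We use the frequency domain, where convolution is componentwise multiplication.

**Definition 3** *For $a\in\{0,1\}\cup\Sigma$ and $j\in\mathbb Z_d$, let the phases $\theta_{a,j}$ be independent and uniform on the unit circle. The shifted HRR on $\mathbb C^d$ is given by*

$$(A_ax)_j=\theta_{a,j}\,x_{j+1},\qquad B_a=A_a^{-1},\qquad e_\sigma=(\theta_{\sigma,j})_j,\qquad y=0 .$$

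*The score of $\sigma$ at $x$ is $\mathrm{Re}\langle x,e_\sigma\rangle/d$. The clean-up outputs the first label whose score exceeds $1/2$, and $\perp$ if there is none.*

This is a linear memory of real dimension $2d$ with a clean-up of order $s$. Each of its maps $A_a$ and $B_a$ takes $O(d)$ operations.

## 3 Capacity of linear memories

Since the weights are commonly drawn at random, we consider probability distributions over linear memories. Let $d_r(n,\delta)$ be the least dimension in which some distribution over memories with clean-up of order $r$ recalls each fixed tree with at most $n$ nodes with probability at least $1-\delta$. There are finitely many such trees. Hence $d_r(n,0)$ is the least dimension of a single memory which recalls them all. We put $\log(1/0)=\infty$.

**Theorem 4** *Fix $\Sigma$ and $r\ge s$. For all sufficiently large $n$ and all $0\le\delta\le1/n$,*

$$d_r(n,\delta)=\Theta\big(n\cdot\min\{\log(1/\delta),\,n\}\big),$$

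*with constants depending only on $s$ and $r$. The upper bound is attained by the shifted HRR.*

This follows directly from Theorems 5 and 6 below.

Thus depth is not expensive. The upper bound includes trees of height $n$, while the lower bound uses only trees of height $O(\log n)$. Moreover, exact recall does not require the exponential dimension of the tensor construction: $d$ dimensions hold all trees with up to about $\sqrt d$ nodes. Finally, training the weights of a linear memory can improve this guarantee by at most a constant factor over random phases. Table 1 collects the results.

| encoder | decoder | trees with at most $n$ nodes | dimension |
|---|---|---|---|
| linear | linear, clean-up of bounded order | each, with failure $1/n$ | $\Theta(n\log n)$ |
| linear | linear, clean-up of bounded order | all | $\Theta(n^2)$ |
| linear | unrestricted, $O(\log n)$ bits per coordinate | all | $O(n)$ |
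| unrestricted | linear, clean-up of order $s$ | all | $\le 2n+1$ |

Table 1. Dimensions for a fixed alphabet. The first two rows are cases of Theorem 4; the others are Theorems 7 and 8.

## 4 Decoding ability

The next result shows that the capacity law predicted for flat superpositions holds at every depth.

**Theorem 5** *Let $n\ge1$ and let $t$ be a tree with at most $n$ nodes. The shifted HRR on $\mathbb C^d$ fails to recall $t$ with probability at most*

$$12\,s\,n^2\exp\!\big(-d/(2^{13}n)\big).$$

*Outside an event of this probability, every score at a visited position differs by at most $1/8$ from its ideal value $0$ or $1$. Consequently, if $0<\eta<1$ and*

$$d\ge 2^{13}n\big(n\ln(4s)+\ln(24sn^2/\eta)\big),$$

*then with probability at least $1-\eta$ the memory recalls all trees with at most $n$ nodes.*

All maps involved are unitary. Hence recall survives any perturbations, inserted during encoding or decoding, whose norms add up to less than $3\sqrt d/8$. For comparison, one label vector has norm $\sqrt d$.

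The crosstalk is a polynomial in the phases whose degree grows with the height, and a single phase enters many of its terms. Estimates for independent summands do not apply. Instead, we reveal the phases in the order of their coordinates. Owing to the shift, this turns the crosstalk into a martingale.

The variance of this martingale is again a random polynomial of high degree. We bound it by induction over a tree formed by its monomials. At each branching the error is charged to the lighter branches, as in the heavy path technique [16], and therefore errors do not pile up along long paths.

A last point is that different nodes can produce the same monomial and add up coherently. The tree structure limits this effect: $c$ copies of one monomial need about $c^2/2$ nodes.

## 5 Limits of the clean-up

The lower bound does not use recursion. An *additive code* of dimension $d$ has the form

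$$x(t)=x_0+\sum_{v\in t}\varphi(v,t(v))$$

with arbitrary vectors $x_0,\varphi(v,\sigma)\in\mathbb R^d$. A *read-out of order $r$* provides a separate clean-up $\kappa_w$ of order $r$ for every position $w$. It recalls $t$ if $\kappa_w(x(t))=t(w)$ at all visited positions.

Every linear memory is of this kind. Write $A_v=A_{v_1}\cdots A_{v_h}$ for $v=v_1\dots v_h$. By induction,

$$\mathrm{enc}(t)=y+\sum_{v\in t}A_v\big(e_{t(v)}+A_0y+A_1y-y\big),$$

and the read-out at $w=w_1\dots w_h$ is $\kappa\circ B_{w_h}\circ\dots\circ B_{w_1}$.

**Theorem 6** *There are absolute constants $c,C>0$ with the following property. Let $r\ge1$, $n\ge Cr^3$, and $0\le\delta\le2^{-Cr^3}$. Assume that a random additive code of dimension $d$ with a read-out of order $r$ recalls each tree with at most $n$ nodes with probability at least $1-\delta$. Then*

$$d\ \ge\ c\,r^{-8}\,n\cdot\min\{\log(1/\delta),\,n\}.$$

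The idea is as follows. Each position needs a threshold test which reacts to it much more strongly than to most other positions. Otherwise a suitable random tree would, with probability above $\delta$, push all $r$ tests so far from their thresholds that the position is overlooked.

These selective tests yield a matrix close to the identity, and such matrices have large rank [1]. A rank argument of this type also underlies [8]; lower bounds with a factor $\log(1/\delta)$ for flat linear sketches appear in [10]. To obtain the exact order for trees, we place the interfering nodes in complete subtrees and cluster these at several scales. The ancestors then cost only a constant factor.

One may ask whether the superposition destroys information below dimension $n^2$. It does not.

**Theorem 7** *Let $d>n\ge1$. With probability at least $1-4(4s)^{2n}\log(2n)\,2^{\,n-d}$, the shifted HRR on $\mathbb C^d$ maps any two distinct trees with at most $n$ nodes to vectors which differ by at least $(2n)^{-4}$ in some coordinate.*

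Every coordinate of a code has modulus at most $n$. So for a fixed alphabet, $O(n)$ coordinates of $O(\log n)$ bits each determine the tree. By Theorem 6, any read-out which recalls all trees from such a code has order $\Omega(n^{1/8})$. The clean-up has to grow with the structures; its size cannot depend on the alphabet alone.

The linear decoder by itself is not the obstacle either, at least in exact arithmetic.

**Theorem 8** *In dimension $2n+1$ there is a linear decoder with a clean-up of order $s$ which recalls all trees with at most $n$ nodes from a suitable nonlinear recursive encoding.*

**Proof:** Let the states be the real polynomials of degree at most $2n$. Put $\alpha_a(\xi)=(\xi+1+a)/3$ and $B_ap=p\circ\alpha_a$. Number $\perp$ and the labels by $0,\dots,s$, and let the clean-up round $p(0)$ to the nearest of these numbers.

At position $w$ the decoder evaluates $p$ at $\alpha_{w_1}\circ\dots\circ\alpha_{w_h}(0)$. These points are distinct, since their ternary expansions are distinct finite words in the digits $1$ and $2$. Interpolation at the visited positions gives a code for each tree. The code determines the tree, so the code of $\sigma(t_0,t_1)$ is a function of $\sigma$ and the codes of $t_0$ and $t_1$. $\square$

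## 6 Conclusions

We have determined the capacity of linear recursive memories up to constant factors. It is governed by the number of nodes and the required reliability, and arbitrarily deep nesting comes at no further cost. A shifted HRR is optimal among all such memories. Exact recall costs a quadratic dimension, and no clean-up of bounded order changes this. The cost disappears if either the encoder or the decoder is unrestricted.

Some questions remain open. For constant $\delta$, our bounds leave a gap of a factor $\log n$. The numerical constants and the exponent of $r$ have not been optimized. Theorem 7 provides no decoder faster than exhaustive search. It would be valuable to know whether an iterative clean-up of polynomial size can recall all trees from a shifted HRR of nearly linear dimension.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3-15, 2009.

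[2] K. L. Clarkson, S. Ubaru, and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

[3] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290-308, 1968.

[4] E. P. Frady, S. Kent, B. A. Olshausen, and F. T. Sommer. Resonator networks for factoring distributed representations of data structures. arXiv:2007.03748, 2020.

[5] E. P. Frady, D. Kleyko, and F. T. Sommer. A theory of sequence indexing and working memory in recurrent neural networks. *Neural Computation*, 30(6):1449-1513, 2018.

[6] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100-118, 1975.

[7] S. I. Gallant and T. W. Okaywe. Representing objects, relations, and sequences. *Neural Computation*, 25(8):2038-2078, 2013.

[8] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? Preprint, 2026.

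[9] B. Hammer. Recurrent networks for structured data – a unifying approach and its properties. *Cognitive Systems Research*, 3(2):145-165, 2002.

[10] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson-Lindenstrauss transforms and streaming problems with subconstant error. *ACM Transactions on Algorithms*, 9(3), 2013.

[11] K. I. Lo. The limits of binding in dual encoders. arXiv:2608.15971, 2026.

[12] T. Pence, D. Yamada, and V. Singh. Recursive binding on a budget: subspace carving in order-p tensor memories. arXiv:2606.11391, 2026.

[13] T. Plate. Holographic reduced representations. *IEEE Transactions on Neural Networks*, 6(3):623-641, 1995.

[14] T. Plate. *Holographic Reduced Representation: Distributed Representation for Cognitive Structures*. CSLI Publications, 2003.

[15] J. Pollack. Recursive distributed representations. *Artificial Intelligence*, 46(1-2):77-105, 1990.

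[16] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362-391, 1983.

[17] P. Smolensky. Tensor product variable binding and the representation of symbolic structures in connectionist systems. *Artificial Intelligence*, 46(1-2):159-216, 1990.

[18] A. Thomas, S. Dasgupta, and T. Rosing. A theoretical perspective on hyperdimensional computing. *Journal of Artificial Intelligence Research*, 72:215-249, 2021.

[19] T. Voegtlin and P. F. Dominey. Linear recursive distributed representations. *Neural Networks*, 18(7):878-895, 2005.

## Appendix

We use three classical inequalities.

**(F)** Freedman's inequality [6]. Let $X_j$ be real martingale differences with $|X_j|\le R$, and let $V,\lambda>0$. The probability that the conditional variances add up to at most $V$ and, at the same time, $\sum_jX_j>\sqrt{2\lambda V}+2R\lambda/3$ is at most $e^{-\lambda}$.

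**(E)** Esseen's inequality [3]. There is an absolute constant $K\ge1$ such that for independent uniform signs $\varepsilon_v$ and all reals $a_v,z$,

$$P\Big(\Big|\sum_v\varepsilon_va_v-z\Big|\le1\Big)\le K\Big(\sum_v\min\{a_v^2,1\}\Big)^{-1/2}.$$

**(P)** If $Y=\sum_v\varepsilon_va_v$ and $\rho=(\sum_va_v^2)^{1/2}$, then $P(Y\ge\rho/2)\ge3/32$. This follows from the Paley-Zygmund inequality for $Y^2$, the bound $EY^4\le3\rho^4$, and symmetry.

### Proof of Theorem 5

We begin with a concentration bound which is independent of the degree. Let $\theta_1,\theta_2,\dots$ be independent uniform points of a torus. A *character* is a Laurent monomial in the coordinates of one such point; distinct characters are orthonormal. A *pattern* of length $\ell$ is a sequence $\mu=(\chi_0,\dots,\chi_{\ell-1})$ of characters. Its value at $j$ is $\mu(j)=\prod_i\chi_i(\theta_{j+i})$.

**Lemma 9** *Consider $q\ge1$ distinct patterns of length $\ell$, each with $\chi_0\ne1$. Let $c_\mu$ be positive integers with $\sum_\mu c_\mu^2\le W$. If $\lambda>0$ and $m\ge2^{10}\lambda W$, then*

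$$P\Big(\Big|\mathrm{Re}\sum_{j=1}^m\sum_\mu c_\mu\,\mu(j)\Big|>\frac m8\Big)\le(q+1)e^{-\lambda}.$$

**Proof:** The prefixes of the patterns form a rooted tree with $q$ leaves. For a prefix $\pi$ of length $p$ define

$$Q_\pi(j)=\sum_{\mu\text{ extends }\pi}c_\mu\prod_{i\ge p}\chi_i(\theta_{j+i}),\qquad W_\pi=\sum_{\mu\text{ extends }\pi}c_\mu^2,\qquad S_\pi=\sum_{j=1}^m|Q_\pi(j)|^2 .$$

The $c_\mu$ are integers, so $|Q_\pi(j)|\le W_\pi$. We claim that, except with probability $(q-1)e^{-\lambda}$, all prefixes satisfy

$$S_\pi\le mW_\pi\Big(1+\sqrt{W_\pi/W}\Big).\tag{1}$$

Note that the right-hand side is at most $2mW_\pi$.

At a leaf we have $S_\pi=mW_\pi$. A prefix with one child has the same $S_\pi$ and $W_\pi$ as this child. At most $q-1$ prefixes have several children. It suffices to show for each of them that, with probability at most $e^{-\lambda}$, its children satisfy (1) while it does not.

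Let $\pi$ be such a prefix, with children $\pi\chi$. Then

$$Q_\pi(j)=\sum_\chi\chi(\theta_{j+p})\,Q_{\pi\chi}(j),\tag{2}$$

and $Q_{\pi\chi}(j)$ depends only on the $\theta_i$ with $i>j+p$. Write $E_j$ for the expectation conditional on these variables. By orthonormality,

$$X_j=|Q_\pi(j)|^2-\sum_\chi|Q_{\pi\chi}(j)|^2$$

has $E_jX_j=0$. Hence $X_m,X_{m-1},\dots,X_1$ are martingale differences.

Choose a child of largest weight $W_{\pi\chi}$, and let $L$ be the total weight of the other children. Split (2) as $H+R$, where $H$ is the term of the chosen child. Then $|H|\le W_\pi-L$, $|R|\le L$, and

$$X_j=2\,\mathrm{Re}(\overline HR)+|R|^2-E_j|R|^2 .$$

It follows that $|X_j|\le2LW_\pi$ and

$$E_jX_j^2\le8L^2|H|^2+2L^2E_j|R|^2\le8L^2\sum_\chi|Q_{\pi\chi}(j)|^2 .$$

If the children satisfy (1), these variances add up to at most $16L^2mW_\pi$. Apply (F) and use $\lambda W/m\le2^{-10}$. Outside an event of probability $e^{-\lambda}$, the validity of (1) for the children implies

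$$\sum_jX_j\le L\sqrt{32\lambda mW_\pi}+\tfrac43\lambda LW_\pi\le\tfrac14\,mL\sqrt{W_\pi/W}.$$

Every child other than the chosen one has weight at most $W_\pi/2$. Therefore

$$W_\pi^{3/2}-\sum_\chi W_{\pi\chi}^{3/2}=\sum_\chi W_{\pi\chi}\Big(\sqrt{W_\pi}-\sqrt{W_{\pi\chi}}\Big)\ge\tfrac14L\sqrt{W_\pi}.$$

Since $S_\pi=\sum_\chi S_{\pi\chi}+\sum_jX_j$, the last two estimates give (1) for $\pi$. This proves the claim.

Finally consider (2) for the empty prefix. All characters in it are nontrivial, so the $\mathrm{Re}\,Q_\emptyset(j)$ are martingale differences bounded by $W$. If (1) holds for all prefixes, their conditional variances add up to at most $\sum_\chi S_\chi\le2mW$. We apply (F) to both signs. Outside a further event of probability $2e^{-\lambda}$, the modulus of their sum is at most

$$\sqrt{4\lambda mW}+\tfrac23\lambda W<m/8.\qquad\square$$

**Proof of the theorem:** We may assume $d\ge4n$, since otherwise the stated bound exceeds 1. For a word $u=u_1\dots u_h$ over $\{0,1\}\cup\Sigma$ put

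$$y_u(j)=\prod_{p=1}^h\theta_{u_p,\,j+p-1}.$$

Then $\mathrm{enc}(t)=\sum_{u\in U}y_u$, where $U$ consists of the words $v\,t(v)$ with $v\in t$.

Fix a visited position $w$ and a label $\sigma$, and put $z=w\sigma$. The maps $A_a$ are unitary, so the score of $\sigma$ at $w$ is $\mathrm{Re}\langle\mathrm{enc}(t),y_z\rangle/d$. It differs from its ideal value by $\mathrm{Re}\,Z/d$, where

$$Z=\sum_{u\in U\setminus\{z\}}\ \sum_{j\in\mathbb Z_d}y_u(j)\,\overline{y_z(j)} .$$

Each of these words has exactly one label, at its end. Hence no $u\ne z$ is a prefix of $z$, or conversely. Let $p$ be the first index with $u_p\neq z_p$. We associate with $u$ the pattern $\mu$ of length $n+1$ whose characters are

$$\chi_i(\theta)=\theta_{u_{p+i}}\,\overline{\theta_{z_{p+i}}},$$

a letter beyond the end of a word contributing the factor 1. Then $\chi_0\ne1$. A sum over $\mathbb Z_d$ is invariant under shifts, so

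$$Z=\sum_{j\in\mathbb Z_d}\sum_\mu c_\mu\,\mu(j),$$

where $c_\mu$ is the number of words $u$ with pattern $\mu$.

We show that $\sum_\mu c_\mu^2\le3n$. Observe that $\mu$ and $p$ together determine $u$. There are two kinds of patterns.

In the first kind, some label phase occurs with exponent $-1$. It then occurs exactly at the offset $|z|-p$. So $\mu$ determines $p$, and $c_\mu=1$. These patterns contribute at most $n$.

In the second kind, the label of $z$ has cancelled. Every word with this pattern has the form $u=v\sigma$ with $|v|=|w|$. Let $i$ be the last offset with $\chi_i\ne1$. To $u$ we assign the prefixes of $v$ of lengths $p+i,\dots,|w|$; they are nodes of $t$. The $c_\mu$ words have distinct values of $p$, so at least $1+2+\dots+c_\mu$ assignments are made for $\mu$.

An assigned node contains all letters in which $v$ differs from $w$. Comparing it with $w$ recovers $p$ and $\mu$. Thus no node is assigned twice, and $\sum c_\mu(c_\mu+1)/2\le n$ over the patterns of the second kind. They contribute at most $2n$.

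Split $\mathbb Z_d$ into two arcs of lengths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For an arc of length $m$, the values $\mu(j)$ involve $m+n\le d$ consecutive coordinates, whose phases are independent. Moreover $m\ge3d/8$. Lemma 9 applies with $W=3n$ and $\lambda=d/(2^{13}n)$; if there are no patterns, then $Z=0$. We obtain

$$P(|\mathrm{Re}\,Z|>d/8)\le2(n+1)e^{-\lambda}.$$

There are at most $s(2n+1)$ pairs $(w,\sigma)$, and $2s(2n+1)(n+1)\le12sn^2$. If all their scores are accurate to $1/8$, the decoder is correct at every visited position. This proves the assertions about $t$.

There are at most $\sum_{i\le n}(4s)^i\le2(4s)^n$ trees with at most $n$ nodes. A union bound proves the last assertion. $\square$

### Proof of Theorem 6

**Proof:** *Parameters.* We choose the following powers of two:

- $g$ is the least one with $g\ge4K^2r^2$, where $K$ is the constant in (E);
- $\Lambda$ is the largest one with $\Lambda\le n/(12g(r+1))$;
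- $k$ is the largest one with $k\le\Lambda$ and $2^{-10grk}>\delta$;
- $b=\Lambda/k$.

For large $C$, all of them exist as positive integers. By maximality, there is an absolute $c'>0$ with

$$\Lambda\ge c'n/r^3,\qquad k\ge c'\min\{\log(1/\delta),n\}/r^3.\tag{3}$$

Let $D=\lceil5\log n\rceil+2$, $\Omega=\{0,1\}^D$, and $N=2^D\ge4n^5$. For large $C$ we have $(r+1)D\le n/2$.

A *block* is a set of $b$ words of $\Omega$ with a common prefix of length $D-\log b$. There are $N/b\ge4n^4$ blocks, and $B(w)$ denotes the block of $w$. For a power of two $L\le N/b$, a *region* of $L$ blocks consists of all words with a common prefix of length $D-\log(bL)$.

*A random tree.* Choose $w\in\Omega$ uniformly. Independently, perform $r$ independent draws, each as follows:

1. Choose a scale $j\in\{0,\dots,\log k\}$ uniformly, and put $h=gk/2^j$ and $L=4\cdot8^jh$.
2. Choose a region of $L$ blocks uniformly.
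3. Choose $h$ distinct blocks of this region uniformly.

This is possible because $L\le4gk^3\le4n^3$. Let $S$ be the union of $B(w)$ and all drawn blocks. Choose independent uniform signs $\varepsilon_v$ for $v\in S$. The tree $t$ consists of all proper prefixes of words in $S$, together with those $v\in S$ for which $\varepsilon_v=1$. All nodes carry one fixed label $\sigma$. The position $w$ is visited, and $t(w)$ depends on $\varepsilon_w$.

One draw contributes at most $D$ nodes above its region. It contributes at most $2h+(3j+2)h$ nodes from the root of the region down to the roots of its blocks, and at most $2bh$ nodes below these. Since $3j+4\le4\cdot2^j$, this is at most $D+6gkb$ in total. The block $B(w)$ contributes no more. Hence

$$|t|\le(r+1)(D+6g\Lambda)\le n .$$

By averaging, we can fix a code and a read-out which err at $w$ in this experiment with probability at most $\delta$. Put $\psi_v=\varphi(v,\sigma)/2$. Then

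$$x(t)=x_S+\sum_{v\in S}\varepsilon_v\psi_v,$$

where $x_S$ depends only on $S$.

*Three types of tests.* Consider one of the $r$ inequalities of $\kappa_w$, with linear part $f$. Call it *idle* if $f(\psi_w)=0$; its truth value then does not depend on $\varepsilon_w$. Otherwise put

$$M(v)=\frac{f(\psi_v)}{f(\psi_w)},\qquad\rho_B=\Big(\sum_{v\in B}M(v)^2\Big)^{1/2}$$

for $v\in\Omega$ and blocks $B$. Changing $\varepsilon_w$ can change the truth value only if

$$\Big|\sum_{v\in S\setminus\{w\}}\varepsilon_vM(v)-z\Big|\le1,\tag{4}$$

where $z$ depends only on $w$, $S$, and the test. Call the test *loud* if one of the following holds:

- (a) $\sum_{v\in B(w)\setminus\{w\}}\min\{M(v)^2,1\}\ge g$;
- (b) for some $j\in\{0,\dots,\log k\}$, a fraction of at least $8^{-j}$ of all blocks satisfies $\rho_B>2^{j+1}/k$.

A test which is neither idle nor loud is *quiet*.

*More than half of the positions have a quiet test.* Condition on a position $w$ without a quiet test. Suppose that test $i$ satisfies (b), and fix a corresponding scale $j$. Call a block admissible for draw $i$ if it satisfies $\rho_B>2^{j+1}/k$ and differs from $B(w)$ and from all blocks of earlier draws. At most $n$ blocks are excluded by the latter conditions, and $8^{-j}N/b\ge4n$. So, whatever the earlier draws were, a fraction of at least $8^{-j}/2$ of the blocks is admissible.

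Given that draw $i$ has scale $j$, the number $X$ of admissible blocks in its region has mean at least $2h$. The function $X\mapsto\binom Xh$ is convex and nondecreasing on the nonnegative integers. Therefore all $h$ drawn blocks are admissible with probability at least

$$\binom{2h}h\Big/\binom Lh\ge(h/L)^h=(8^{-j}/4)^h .$$

In this case, divide them in a fixed manner into $g$ groups of $k/2^j$ blocks. Applying (P) to each block shows that a group $G\subset\Omega$ satisfies

$$\Big|\sum_{v\in G}\varepsilon_vM(v)\Big|>1\tag{5}$$

with probability at least $(3/32)^{k/2^j}$.

Let $\mathcal A$ be the event that, for every test satisfying (b), its draw has the right scale, the drawn blocks are admissible, and all its groups satisfy (5). The groups are disjoint, also for different tests. Each such test thus contributes a factor of at least

$$\frac1{1+\log k}\Big(\frac{3\cdot8^{-j}}{128}\Big)^{gk/2^j}\ge2^{-7gk}$$

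to the probability of $\mathcal A$. Hence $P(\mathcal A\mid w)\ge2^{-7grk}$.

Now condition on the draws and on $\mathcal A$. This event does not involve the signs in $B(w)$. It is also invariant under reversing all signs of any one group.

For a test satisfying (a), apply (E) to the signs in $B(w)\setminus\{w\}$, with all other signs fixed. For a test satisfying (b), fix all signs up to the reversals of its $g$ groups. These reversals are independent and uniform, and by (5) their coefficients have modulus above 1, so (E) applies again. In both cases (4) has probability at most $K/\sqrt g\le1/(2r)$.

Consequently, with conditional probability at least $1/2$, condition (4) fails for all tests which are not idle. This event does not involve $\varepsilon_w$. On it, the read-out gives the same answer for both values of $\varepsilon_w$, and so it is wrong with probability at least $1/2$. The error probability given $w$ is therefore at least $2^{-2-7grk}$.

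If at least half of the positions had no quiet test, the total error probability would be at least $2^{-3-7grk}\ge2^{-10grk}>\delta$. Hence the set $\Omega'$ of positions with a quiet test has more than $N/2$ elements.

*Quiet tests force a large rank.* For each $w\in\Omega'$ select a quiet test and denote its coefficients by $M_w(v)$. The matrix $(M_w(v))$ has rank at most $d$, and $M_w(w)=1$. Since (b) fails for every scale, the average of $\min\{\rho_B^2,4\}$ over all blocks is at most

$$\frac4{k^2}+\sum_{j=0}^{\log k-1}8^{-j}\Big(\frac{2^{j+2}}k\Big)^2\le\frac{36}{k^2}.\tag{6}$$

Retain each block independently with probability $\alpha=k^2b/(144N)$. Within the retained blocks, retain each word independently with probability $\beta=1/(4g)$. Given that $w\in\Omega'$ is retained, consider

$$\sum_{\substack{v\in B(w)\setminus\{w\}\\ v\text{ retained}}}\min\{M_w(v)^2,1\}\qquad\text{and}\qquad\sum_{\substack{B\ne B(w)\\ B\text{ retained}}}\min\{\rho_B^2,4\}.$$

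The first sum has mean at most $1/4$ because (a) fails. The second has mean at most $1/4$ by (6). By Markov's inequality, both are below 1 with probability at least $1/2$. In this case no term is truncated, so the squares $M_w(v)^2$ over all retained $v\ne w$ add up to less than 2.

The expected number of retained $w\in\Omega'$ with this property is at least $N\alpha\beta/4=k^2b/(2304g)$. Fix an outcome with $p\ge k^2b/(2304g)$ such words, and let $M'$ be the $p\times p$ submatrix indexed by them. Its trace is $p$ and its squared Frobenius norm is at most $3p$.

Every real square matrix satisfies $(\mathrm{tr}\,M')^2\le\mathrm{rank}(M')\,\|M'\|_F^2$, because the modulus of the trace is at most the sum of the singular values. Thus

$$d\ge\frac p3\ge\frac{k\Lambda}{6912\,g}.$$

Together with (3) and $g<8K^2r^2$, this proves the theorem. $\square$

### Proof of Theorem 7

**Proof:** Fix two distinct trees. In the notation of the proof of Theorem 5, the difference of their codes is

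$$\Delta=\sum_uc_uy_u,\qquad c_u\in\{-1,1\}.$$

The sum runs over a nonempty set of at most $2n$ words of length at most $n$, none of which is a prefix of another. We consider the coordinates $j=1,\dots,m$, where $m=d-n$; for these no index wraps around.

For a prefix $\pi$ of length $p$, let $\Delta_\pi(j)$ be the part of the sum over the words extending $\pi$, with their first $p$ factors removed. For a complete word, $|\Delta_\pi(j)|=1$. Otherwise

$$\Delta_\pi(j)=\sum_a\theta_{a,j+p}\,\Delta_{\pi a}(j),$$

and $\Delta_{\pi a}(j)$ involves only phases with coordinate above $j+p$.

Descend from the empty prefix to a complete word, always entering a child with the fewest words. This path meets at most $\log(2n)$ branchings. At all other prefixes on it, $|\Delta_\pi(j)|$ equals the corresponding modulus at the child.

At a branching, let $a$ be the chosen letter and write $\Delta_\pi(j)=\theta_{a,j+p}\Delta_{\pi a}(j)+R_j$. With the convention $\arg0=0$, define modulo $2\pi$

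$$\phi_j=\arg\theta_{a,j+p}+\arg\Delta_{\pi a}(j)-\arg R_j .$$

Then $|\Delta_\pi(j)|\ge|\Delta_{\pi a}(j)|\,|\sin\phi_j|$.

The phase $\theta_{a,j+p}$ does not enter $R_j$, $\Delta_{\pi a}(j)$, or any $\phi_{j'}$ with $j'>j$. Hence $\phi_m,\dots,\phi_1$ are independent and uniform. The inequality $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$ gives $E|\sin\phi_j|^{-1/2}\le2$. By Markov's inequality,

$$P\Big(\prod_{j=1}^m|\sin\phi_j|\le16^{-m}\Big)\le2^m\,4^{-m}=2^{-m}.$$

So, except with probability $\log(2n)\,2^{-m}$, each branching on the path lowers the geometric mean over $j$ by a factor of at most 16. The geometric mean of $|\Delta(1)|,\dots,|\Delta(m)|$ is then at least $16^{-\log(2n)}=(2n)^{-4}$, and so is one of these values. A union bound over at most $4(4s)^{2n}$ pairs of trees completes the proof. $\square$
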